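# A Cube-Root Law for Level-Value Adjustment: Long Non-Smooth Convex Sums Take $\tilde\Theta(n^{1/3}\varepsilon^{-2/3})$ Passes for $n^{-1/4}\le\varepsilon\le n^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate and approximate subgradient methods save work by evaluating only a few components of an additive objective at a time. We determine, up to logarithms, how large this saving can be for long sums at the accuracies specified below. Consider a sum of $m$ convex 1-Lipschitz functions on a convex body in the unit ball of $\mathbb R^n$, and an absolute tolerance $\varepsilon\ge n^{-1/4}$. We give a randomized method that returns a point and a certified lower level value differing by at most $\varepsilon$. It uses $\tilde O(m+m\,n^{1/3}\varepsilon^{-2/3}+n^{c_0})$ component subgradients, where $c_0$ is a large absolute constant. We also prove that the first two terms are necessary for every randomized algorithm on the ball, provided that $m\ge Cn$ and $\varepsilon\le\sqrt{m/C}$. For $m\ge n^{c_0}$, the two bounds match up to logarithms. In particular, an error the size of one component costs about $n^{1/3}$ passes, where cutting-plane methods use about $n$. The results concern oracle calls, not running time.

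**Keywords: convex optimization; non-smooth optimization; level value; approximate subgradient method; oracle complexity**

## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^m f_i(x),\tag{1}$$
whose optimal value is denoted by $f^\star$. A *call* $(i,x)$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$. A *pass* means $m$ calls. In Lagrangian relaxation, $x$ holds the multipliers of $n$ coupling constraints, and a call solves one of $m$ subproblems.

**Assumption 1.1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. The set $\mathcal X$ is a known convex body in the Euclidean unit ball.

The tolerance $\varepsilon$ refers to the sum, so $\varepsilon=1$ is the scale of a single component. For Lipschitz constant $G$ and radius $R$, replace $\varepsilon$ by $\varepsilon/(GR)$.

Liu, Bragin, Chen and Guan [1] combine the Polyak stepsize with a *level value* $\bar f\le f^\star$, which is raised when a linear system becomes infeasible. For (1), they keep old linearizations of most components and re-evaluate only a few, in the tradition of surrogate subgradient methods [2]. Their experiments show savings, but their analysis gives no rate. This leaves a basic question: how many component evaluations does it take to bring the objective and the level within $\varepsilon$ of each other?

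Three kinds of bounds are available. Randomized incremental subgradient methods use $O(m/\varepsilon^2)$ passes [3, 4]. With proximal oracles, $\tilde O(1+\sqrt m/\varepsilon)$ passes suffice, and Woodworth and Srebro [5] showed this to be optimal when the dimension is allowed to grow with $m$. Cutting-plane methods use $\tilde O(n)$ passes [3]. The refinements in [6, 7] exploit components that depend on few coordinates, and otherwise give the same bound. Thus, for $m\ge n^3$ and $\varepsilon\le\sqrt n$, the best published bound that we know is $\tilde O(n)$ passes.

There are three difficulties in improving it. First, a component can look affine until the iterate crosses one of its kinks, and finding that component takes a pass. Second, random probes can find kinks early, but only at a scale permitted by the unknown sublevel set. Third, this scale depends on the direction and changes as the gap shrinks.

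This paper shows that, for $m$ at least a fixed power of $n$ and $n^{-1/4}\le\varepsilon\le\sqrt{m/C}$, the optimal number of passes is
$$\tilde\Theta\big(1+n^{1/3}\varepsilon^{-2/3}\big).\tag{2}$$
The upper bound is Theorem 2.8, whose method also certifies its level value. The lower bound is Theorem 3.1, which holds even when no certificate is required. For the average $f/m$ and tolerance $\epsilon=\varepsilon/m$, the number of calls is $\tilde\Theta(m+(mn)^{1/3}\epsilon^{-2/3})$. Polylogarithmically many passes therefore suffice down to $\epsilon\approx\sqrt n/m$ and, up to logarithms, no further.

Several ingredients come from earlier work. The epochs follow accelerated variance reduction [8]. The stable center is a smoothed relative of the Steiner point used in convex body chasing [9] and of the perturbed leader [10]. Stable selectors have also recently been used in non-dual geometries [11]. Localization by a random subsample is in the spirit of Clarkson [12], and the lower levels are accuracy certificates in the spirit of [13].

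The lower bound combines chains spread over components [5, 14] with a version of the wall of Bubeck, Jiang, Lee, Li and Sidford [15]. The expression $n^{1/3}\varepsilon^{-2/3}$ also appears in [15], as a parallel depth for one 1-Lipschitz function. Applied to (1), that result has an additional factor $m^{2/3}$.

Section 2 presents and analyzes the method. Section 3 proves the lower bound. Section 4 applies the method to Lagrangian duals, and Section 5 discusses limitations.

## 2 Level Adjustment with Probing

Subsection 2.1 develops the tools and states the algorithm. Subsection 2.2 explains the exponent, and Subsection 2.3 gives the proof.

Throughout, $\lambda=\ln(10mn)$, the notation $\tilde O$ hides powers of $\lambda$, and $C$ denotes absolute constants. A probability is *negligible* if it is $e^{-\Omega(\lambda^2)}$, a property that survives unions of $(mn)^{O(1)}$ events. In this section $\varepsilon\ge n^{-1/4}$, and $\lambda$ exceeds a large constant. (For bounded $\lambda$, the center-of-gravity method makes $O(1)$ calls, and its cuts certify the gap as in the proof of Lemma 2.7.)

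Let $\xi$ be a standard Gaussian vector, and put
$$w(V)=\mathbb E\sup_{x\in V}\xi^\top x,\qquad |\theta|_V=\max_V\theta^\top x-\min_V\theta^\top x,\qquad K(u)=\{x\in\mathcal X:f(x)\le f^\star+u\}.$$
The width $w$ is translation invariant and does not increase under linear contractions.

A *gauge* $\mathcal N$ is a nonnegative sublinear function. It is a supremum of linear forms $s^\top x$, each satisfying $\|s\|/\sqrt{2\pi}=\mathbb E(s^\top\xi)_+\le\mathbb E\mathcal N(\xi)$. By Gaussian concentration,
$$\operatorname{Lip}\mathcal N\le\sqrt{2\pi}\,\mathbb E\mathcal N(\xi),\qquad \Pr\{\mathcal N(\xi)>\lambda\,\mathbb E\mathcal N(\xi)\}\text{ is negligible}.\tag{3}$$

### 2.1 Probes, Stable Centers, and the Algorithm

We use four known results. In the first three, $Z$ is a log-concave random vector in $\mathbb R^n$. *Isotropic* means zero mean and identity covariance.

**(F1)** (Borell; see [16].) For $q\ge1$, $\|\theta^\top Z-b\|_{L_q}\le Cq\,\|\theta^\top Z-b\|_{L_1}$.

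**(F2)** (E. Milman [17].) If $Z$ is isotropic and $q\ge n$, the body with support function $\theta\mapsto\|\theta^\top Z\|_{L_q}$ has width at most $Cq\ln^2(1+q)$.

**(F3)** (Bizeul and Klartag [18], with the isoperimetric bound of [19].) There is an absolute constant $c_1$ such that $\mathbb E\mathcal N(\xi)\le C\ln^{c_1}(n+1)\,\mathbb E\mathcal N(Z)$ for every isotropic $Z$ and every gauge $\mathcal N$, symmetric or not.

Fix the parameters
$$\Pi=n\lambda^2,\quad \tau=\Pi^{-5},\quad \Lambda_0=\lambda^{c_1+2},\quad \Lambda=\lambda^4\Lambda_0,\quad \kappa=\frac1{200\lambda\Lambda},\quad \vartheta=4^{-100}.$$

**(F4)** (Rounding and log-concave sampling [20, 21].) Let a convex body $V\subseteq\mathcal X$ be given by a separation oracle and contain a translate of $e^{-2\lambda}\mathcal X$. Let $u$ be a known convex function with oscillation $O(n\lambda)$ on $V$. Let $\mu$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-u}$ on $V$. Then $(n\lambda)^{O(1)}$ separation calls give, except with negligible probability, estimates satisfying
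$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\tau,\qquad \tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma.\tag{4}$$
We always stop this routine at its budget and let it return some $\hat\mu\in\mathcal X$ and $\hat\Sigma\succ0$.

The first lemma says that one matrix describes both a Gaussian that fits in $V$ and a metric in which $V$ is thin.

**Lemma 2.1.** *Let $Z$ have density proportional to $e^{-u}$ on a convex body $V$, where $u$ is convex with oscillation at most $p$, and $p\ge n$. Suppose that (4) holds. Then:*

*(a) $|\theta|_V\le Cp\,\mathbb E|\theta^\top Z-b|$ for all $\theta$ and $b$;*

*(b) $w(\hat\Sigma^{-1/2}V)\le Cp\ln^2(1+p)$;*

*(c) $\hat\mu\in V$, and $\hat\mu+\hat\Sigma^{1/2}\xi/\Lambda_0\in V$ except with negligible probability.*

*Proof.* Let $H=\max_V|\theta^\top x-b|$ be attained at $x_0$. On $x_0+\frac14(V-x_0)$ we have $|\theta^\top x-b|\ge H/2$. This set has probability at least $4^{-n}e^{-p}\ge e^{-3p}$. Hence
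$$H\le2e\,\|\theta^\top Z-b\|_{L_{3p}}.$$
Since $|\theta|_V\le2H$, (F1) gives (a). Taking $b=\theta^\top\mu$ and using (F2) and (4) gives (b).

Let $\mathcal N$ be the Minkowski functional of $V-\mu$. Since $\mathcal N(Z-\mu)\le1$, (F3) gives $\mathbb E\mathcal N(\Sigma^{1/2}\xi)\le C\ln^{c_1}(n+1)$. By (3) and (4), $\mathcal N(\hat\mu-\mu)\le\frac12$. For the same reasons, $\mathcal N(\hat\Sigma^{1/2}\xi)\le\Lambda_0/2$ except with negligible probability. This proves (c). ∎

The next lemma lets us average such Gaussians while preserving thinness. Its normalization is a matrix power mean [22].

**Lemma 2.2.** *Given matrices $\hat\Sigma_\nu\succ0$ and convex weights $\omega_\nu$, there are $S_\nu$ with $S_\nu S_\nu^\top=\hat\Sigma_\nu$ such that $S=\sum\omega_\nu S_\nu$ is invertible and, for every bounded $V$,*
$$w(S^{-1}V)\le\sum_\nu\omega_\nu\,w(\hat\Sigma_\nu^{-1/2}V).$$

*Proof.* For invertible $B$, put $T_\nu=(B^\top\hat\Sigma_\nu^{-1}B)^{1/2}$. The function $\sum\omega_\nu\operatorname{tr}T_\nu-\ln|\det B|$ tends to infinity as $B$ becomes singular or unbounded, so it has a minimizer $B$. Differentiating along $B(I+sH)$, for symmetric $H$, gives $\sum\omega_\nu T_\nu=I$.

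Set $S_\nu=BT_\nu^{-1}$. Then $S=B\sum\omega_\nu T_\nu^{-1}$, and $\sum\omega_\nu T_\nu^{-1}\succeq\sum\omega_\nu(2I-T_\nu)=I$. Therefore
$$w(S^{-1}V)\le w(B^{-1}V)\le\sum_\nu\omega_\nu\,w(T_\nu B^{-1}V).$$
Finally, $T_\nu B^{-1}=S_\nu^{-1}$ is an orthogonal matrix times $\hat\Sigma_\nu^{-1/2}$. ∎

**Level values and residuals.** Let $\hat f_i$ be the maximum of all linearizations of $f_i$ obtained so far, and let $\hat f=\sum\hat f_i$. The level value is $\bar f=\min_{\mathcal X}\hat f\le f^\star$. The optimality conditions for this minimum give affine functions $\ell_i$, each a convex combination of linearizations of $f_i$, with $\min_{\mathcal X}\sum\ell_i=\bar f$.

The method makes a sequence of *attempts*. An attempt starts from a point $x^0\in\mathcal X$ with $f(x^0)-\bar f\le\Delta$ and tries to halve $\Delta$. It freezes $\bar f$ and the $\ell_i$, and works with the residuals
$$D_i=f_i-\ell_i+\frac1m\Big(\sum_j\ell_j-\bar f\Big),\qquad D=\sum_iD_i=f-\bar f.$$
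Each $D_i$ is convex and 3-Lipschitz, and $0\le D_i\le\Delta+6$ on $\mathcal X$.

A small subsample gives a coarse but inexpensive description of a sublevel set. Let $P=(n\lambda)^{O(1)}$ be a number fixed below, and put $U(\Delta)=100Pn\lambda^2(\Delta+1)$.

**Lemma 2.3.** *Let $J$ contain each index independently with probability $1/P$, and put $F_J=\bar f+\sum_{i\in J}D_i$. Except with negligible probability, $|J|\le2m/P+\lambda^2$ and*
$$\{x\in\mathcal X:F_J(x)\le\bar f+2\Delta\}\subseteq K(U(\Delta)).$$

*Proof.* The bound on $|J|$ is Chernoff's inequality. Take a $1/(3m)$-net of $\mathcal X$ with at most $e^{n\lambda}$ points. At a net point with $D\ge U(\Delta)-1$, the sum $\sum_JD_i$ has mean at least $99n\lambda^2(\Delta+1)$ and terms in $[0,\Delta+6]$. It falls below half its mean with probability at most $e^{-2n\lambda^2}$. Take a union bound, and note that both $D$ and $\sum_JD_i$ change by at most 1 between a point and the net. ∎

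Call a convex $3m$-Lipschitz function $F$ *admissible* if $F\le f$ on $\mathcal X$ and each linearization of $F$ at a point of $\mathcal X$, once computed, lies below $\hat f$ on $\mathcal X$. Two kinds occur:

- the functions $F_J$;
- the functions $\bar f+L/\beta'$, where $L$ is a nonnegative combination of positive parts of known linearizations of the $D_i$, with total weight at most $\beta'$ for each $i$.

To see that they are admissible, replace $f_i$ by $\hat f_i$ in the definition of $D_i$. The resulting functions are nonnegative on $\mathcal X$, dominate the known linearizations of $D_i$, and sum to $\hat f-\bar f$. Evaluating the first kind costs $|J|$ calls. The second kind costs none.

Between attempts we maintain a set $W$ and an invertible matrix $A$.

**Condition 2.1.**

1. $f(x^0)-\bar f\le\Delta$.
2. $W=\{x\in\mathcal X:F_j(x)\le u_j\text{ for all }j\}$, with finitely many admissible $F_j$ and thresholds $u_j\ge f^\star+\Delta$.
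3. $w(A^{-1}W)\le\Lambda n$.
4. $x^0+A\xi\in K(U(2\Delta))$ except with negligible probability.

An attempt uses the parameters
$$k=\Big\lceil\lambda^2+\Big(\frac{162\,n\lambda^2}{\vartheta\kappa\Delta^2}\Big)^{1/3}\Big\rceil,\qquad \eta=\frac{3n\lambda}{k\Delta},\qquad \beta=100k\eta=\frac{300n\lambda}{\Delta},\qquad \beta'=1.01\beta.$$
They satisfy
$$\frac{9\eta^2}{n\vartheta\kappa}\le k-1,\qquad 1+6\eta\le\Pi^2.\tag{5}$$

**The stable center.** Put $M=A^{-1}/\Lambda$. For a convex body $V\subseteq W$ and a convex function $L\ge0$, define
$$\phi(\xi)=-\ln\int_V\exp\Big(-L(x)-\frac n2\|x\|^2-\xi^\top Mx\Big)dx,\qquad \Phi=\mathbb E\phi(\xi).$$
Let $\pi_\xi$ be the probability distribution proportional to the integrand, and let $\mu(\xi)$ be its mean. The *center* is $z=\mathbb E\mu(\xi)$.

The algorithm uses an approximation $\hat z$, recomputed only at a *refresh*. A refresh consists of three operations:

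1. Replace $V$ by $\{x\in V:L(x)\le2\beta'\Delta\}$.
2. Draw $N=\lceil n^3\lambda^2/\tau^2\rceil$ Gaussian vectors $\xi_\nu$, and apply (F4) to each $\pi_{\xi_\nu}$ to obtain $(\hat\mu_\nu,\hat\Sigma_\nu)$.
3. Set $\hat z=N^{-1}\sum_\nu\hat\mu_\nu$.

We take $P$ to be the number of separation calls budgeted for $\Pi^{11}+1$ refreshes.

**Algorithm 2.1: Level Adjustment with Probing**

**Step 1 (Initialization).** Let $x^0$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\mathcal X$. Call every component at $x^0$. Set $\Delta=2m$, $W=\mathcal X$ and $A=\Sigma^{1/2}/\Lambda_0$.

**Step 2 (New Attempt).** If $\Delta\le\varepsilon$, return $x^0$ and $\min_{\mathcal X}\hat f$. Otherwise freeze $\bar f$ and the $D_i$, and draw $J$. Set $V=W\cap\{F_J\le\bar f+2\Delta\}$, $L=0$ and $\tilde x=x^0$, and refresh. Run $100k$ epochs, each consisting of Steps 3 and 4.

**Step 3 (Probing).** Draw $\lceil\lambda^2\rceil$ points $\tilde x+\vartheta A\xi$, and call every component at those lying in $\mathcal X$. Let $d_i$ be the largest observed value of $D_i$, or zero if there is none. Put
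$$r_i=1+\Big\lfloor\frac{2\eta d_i}{\vartheta\kappa}\Big\rfloor,\qquad r=\sum_ir_i.$$

**Step 4 (Updates).** Repeat the following $r$ times.

- Put $y=(1-1/k)\tilde x+\hat z/k$. Draw $i$ with probability $r_i/r$, and give this draw weight $\eta/r_i$.
- Obtain the linearization $\chi(x)=D_i(y)+a^\top(x-y)$, and put $\theta=\eta a/r_i$.
- If $\chi(\hat z)>0$ and the total weight of the draws of $i$ in this attempt, including this one, is at most $\beta'$, *update* $L$ by adding $h=(\eta/r_i)\chi_+$.
- Refresh if the sum of $\|\hat\Sigma_1^{1/2}\theta\|$ over the updates since the last refresh exceeds $\tau/\Pi$. Here $\hat\Sigma_1$ comes from that last refresh.

At the end of the epoch, replace $\tilde x$ by the average of its $r$ points $y$.

**Step 5 (Level Adjustment).** Let $x^1$ be the average of the $100k$ points $\tilde x$ produced by the epochs. Let
$$F=\max\{\bar f+L/\beta',\ F_J,\ \max_jF_j\}.$$
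Minimize $F$ over $\mathcal X$ to accuracy $\Delta/4$ by the center-of-gravity method [3], and evaluate $f(x^1)$.

If $f(x^1)-\min_{\mathcal X}\hat f>\Delta/2$, the attempt fails, and $x^0,\Delta,W,A$ are retained. Otherwise write
$$x^1=s_0x^0+(1-s_0)\sum_\nu\omega_\nu\hat\mu_\nu,\tag{6}$$
where $\nu$ ranges over all refreshes of the attempt and the convex weights are those produced by the averaging. Obtain $S$ from Lemma 2.2, and replace
$$(x^0,\Delta,W,A)\quad\text{by}\quad\big(x^1,\ \Delta/2,\ V,\ (1-s_0)S/\Lambda_0\big).$$
In either case, return to Step 2.

### 2.2 Intuitive Explanation

Suppose first that the probes have standard deviation $\delta$ in every direction. A kink within distance about $\delta$ of $\tilde x$ is detected, and its component is then sampled frequently. Only more distant kinks can surprise the method.

If $\delta$ is large, surprises behave like the variation of a $1/\delta$-smooth function. Acceleration then needs about $(\delta\varepsilon)^{-1/2}$ passes. If only a small $\delta$ is possible, Lemma 2.1 says that the search region has width about $n\delta$. The total movement of the stable center is of that order, and about $n\delta/\varepsilon$ passes suffice. For every $\delta$,
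$$\min\{(\delta\varepsilon)^{-1/2},\ n\delta/\varepsilon\}\le n^{1/3}\varepsilon^{-2/3}.$$

The proof makes this comparison separately in the long and the short directions of $A$. The subsample $J$ keeps the probes in a region where the residuals sum to a polynomial in $n$ times $\Delta$. This bounds the cost of the frequent sampling.

### 2.3 Convergence Proof

Fix an attempt that starts under Condition 2.1. Every constraint defining $V$ is admissible, with threshold at least $f^\star+\Delta$. Hence $K(\Delta)\subseteq V$ at all times. In particular, $V$ contains a translate of $\rho\mathcal X$, where $\rho=\Delta/(600m)\ge e^{-2\lambda}$.

Call the attempt *good* if the following hold.

**(E1)** The conclusions of Lemma 2.3 hold.

**(E2)** At each refresh, every sampled form $\xi_\nu^\top Mx$ has oscillation at most $2n\lambda$ on $V$, all estimates satisfy (4), and $|\theta^\top(\hat z-z)|\le\tau|\theta|_V$ for all $\theta$.

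**(E3)** All probe points lie in $K(U(2\Delta))$. In each epoch, $D_i(\tilde x+\vartheta Av)\le d_i$ for all $i$ and all $\|v\|\le1$.

**(E4)** No component's total weight exceeds $\beta'$.

**Lemma 2.4.** *An attempt is good except with negligible probability.*

*Proof.* Since $d_i\le\Delta+6$, there are always at most $(mn)^{O(1)}$ steps, so union bounds are permitted. Event (E1) is Lemma 2.3.

For (E2), the oscillation of $\xi^\top Mx$ on $V$ is a gauge of $\xi$ with mean $2w(MV)\le2n$, so (3) applies. Also $0\le L\le606n\lambda$ on $V$ at a refresh. Thus (F4) applies, and so does Lemma 2.1 with $p=610n\lambda$.

By (4), $|\theta^\top(\hat\mu_\nu-\mu(\xi_\nu))|\le\tau|\theta|_V/2$. To bound the error from sampling the $\xi_\nu$, use John coordinates, in which $V$ lies between the balls of radii 1 and $n$. Hoeffding's inequality in each coordinate gives $\|N^{-1}\sum\mu(\xi_\nu)-z\|\le\tau$, except with negligible probability. In these coordinates $|\theta|_V\ge2\|\theta\|$, which completes (E2).

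For (E3), the coefficient of $x^0$ in $\tilde x$ is at least $(1-1/k)^{100k}\ge\vartheta$. All $\hat\mu_\nu$ lie in $K(U(\Delta))$ by (E1) and Lemma 2.1(c). A probe point therefore has the form $\vartheta(x^0+A\xi)+(1-\vartheta)x'$ with $x'\in K(U(\Delta))$, and Condition 2.1 applies.

Now let $v$ maximize the convex function $G(v)=D_i(\tilde x+\vartheta Av)$ on the unit ball. A subgradient at $v$ shows that $G\ge G(v)$ on a half-space containing $v$. Such a half-space has Gaussian measure above $0.15$. The probability that all probes miss it is negligible.

For (E4), the weights given to a component are at most $\eta$ each, and their conditional expectations sum to $\beta$. The martingale Chernoff bound gives failure probability $e^{-\Omega(k)}$, and $k\ge\lambda^2$. ∎

The next lemma controls the center in two different norms. Primes denote values just after an update and before any refresh that it triggers.

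**Lemma 2.5.** *Every update of a good attempt satisfies*
$$|\theta^\top(\hat z-z)|\le2\tau|\theta|_V,\qquad |\theta|_V\le\Pi^4(\Phi'-\Phi),\tag{7}$$
$$h(z')+\frac n2\|z'-z\|^2\le\Phi'-\Phi,\tag{8}$$
$$\|A^{-1}(z'-z)\|\le2\lambda\Lambda\,(\Phi'-\Phi).\tag{9}$$

*Proof.* By Lemma 2.1(a) and (4),
$$\|\hat\Sigma_1^{1/2}\theta\|\le|\theta|_V\le\Pi\,\|\hat\Sigma_1^{1/2}\theta\|.\tag{10}$$
The function added to $L$ since the last refresh, before the present update, therefore has oscillation at most $\tau$ on $V$. Each $\pi_\xi$ has moved by at most $\tau$ in total variation. Together with (E2), this gives the first part of (7).

Let $Z$ be drawn from $\pi_\xi$ with Gaussian $\xi$, so that $\mathbb EZ=z$. Lemma 2.1(a) applies with $p=610n\lambda$ to at least half of the $\xi$. Hence $\mathbb E|\theta^\top(Z-z)|\ge|\theta|_V/\Pi$. Put
$$\psi(\xi)=\phi'(\xi)-\phi(\xi)=-\ln\mathbb E_{\pi_\xi}e^{-h}\ge\mathbb E_{\pi_\xi}(1-e^{-h}).$$
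Because $\chi(\hat z)>0$, we have $h(x)\ge(\theta^\top(x-\hat z))_+$, and the right-hand side is at most $6\eta$. Using $1-e^{-s}\ge s/(1+s)$ and (5),
$$\Phi'-\Phi\ge\Pi^{-2}\,\mathbb E\big(\theta^\top(Z-\hat z)\big)_+\ge\Pi^{-2}\Big(\frac1{2\Pi}-2\tau\Big)|\theta|_V\ge\Pi^{-4}|\theta|_V.$$

For (8), use the identity $\psi(\xi)=\mathbb E_{\pi'_\xi}h+\mathrm{KL}(\pi'_\xi\|\pi_\xi)$. The measure $\pi_\xi$ is $n$-strongly log-concave. Talagrand's transport inequality thus bounds the divergence below by $\frac n2\|\mu'(\xi)-\mu(\xi)\|^2$. Average over $\xi$ and apply Jensen's inequality.

For (9), note that $\nabla\phi(\xi)=M\mu(\xi)$. Put $h_0=\min_Vh\ge0$, so that $0\le\psi-h_0\le|\theta|_V$. For a unit vector $v$, Gaussian integration by parts gives
$$v^\top M(z'-z)=\mathbb E\big[(v^\top\xi)(\psi-h_0)\big]\le\lambda(\Phi'-\Phi)+|\theta|_V\,e^{-\lambda^2/2}.$$
By (7), the last expression is at most $2\lambda(\Phi'-\Phi)$. ∎

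The following inequality is the source of the cube root.

**Lemma 2.6.** *For a draw in Step 4, put*
$$Y=\frac\eta{r_i}\big[kD_i(y)-(k-1)D_i(\tilde x)\big].$$
*In a good attempt, $Y\le1.02\,(\Phi'-\Phi)$, where $\Phi'=\Phi$ if no update is made.*

*Proof.* Let $b=D_i(\tilde x)-\chi(\tilde x)\ge0$. Since $\chi$ is affine,
$$Y=\frac\eta{r_i}\big[\chi(\hat z)-(k-1)b\big].$$
If no update is made, (E4) implies $\chi(\hat z)\le0$, so $Y\le0$. Otherwise (7) and (8) give
$$Y\le1.01(\Phi'-\Phi)+\theta^\top(z-z')-\frac n2\|z-z'\|^2-\frac\eta{r_i}(k-1)b.\tag{11}$$

By (E3), $\chi(\tilde x)+\vartheta\|A^\top a\|\le d_i$. Since $D_i(\tilde x)\ge0$, it follows that
$$\vartheta\|A^\top a\|\le d_i+b.\tag{12}$$
By (9), every vector $s$ with $\|A^\top s\|\le\kappa$ satisfies
$$s^\top(z-z')\le0.01(\Phi'-\Phi).\tag{13}$$

Suppose that $b\le d_i$. Then (12) and the choice of $r_i$ give $\|A^\top\theta\|\le\kappa$, and (11) and (13) prove the claim.

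Suppose instead that $b>d_i$. Put $\delta=\kappa/(3\eta)$. Write $a=a_1+a_2$, where $a_2$ is the projection of $a$ onto the eigenspaces of $AA^\top$ with eigenvalue at most $\delta^2$. Since $\|a\|\le3$, inequality (13) applies to $s=\eta a_2/r_i$. For the other part, (12) gives
$$\|a_1\|^2\le3\|a_1\|\le\frac{3\|A^\top a\|}{\delta}\le\frac{18\eta b}{\vartheta\kappa}.$$
Consequently, by (5),
$$\frac\eta{r_i}a_1^\top(z-z')-\frac n2\|z-z'\|^2\le\frac{\eta^2\|a_1\|^2}{2nr_i^2}\le\frac\eta{r_i}(k-1)b.$$
Substitute both bounds into (11). ∎

**Lemma 2.7.** *An attempt succeeds with probability at least $1/2$. A good attempt makes at most $\Pi^{11}+1$ refreshes.*

*Proof.* Let $x_F$ minimize the function $F$ of Step 5 over $\mathcal X$, with value $F^\star$. Then $\bar f\le F^\star\le f^\star\le\bar f+\Delta$.

On $Q=x_F+\rho(\mathcal X-x_F)$ we have $F\le F^\star+0.01\Delta$. Hence $Q$ lies in the final $V$, and the final $L$ is at most $\beta'(F^\star-\bar f+0.01\Delta)$ on $Q$. For the initial measures, a volume comparison gives
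$$\mathbb E\ln\frac1{\pi_\xi(Q)}\le n\ln\frac1\rho+\frac n2+2n\le3n\lambda=0.01\beta\Delta.$$
Updates and refreshes can only increase $\Phi$. Thus, in every attempt,
$$0\le\Phi_{\rm end}-\Phi_{\rm start}\le\beta'(F^\star-\bar f+0.01\Delta)+0.01\beta\Delta\le\Pi.\tag{14}$$
In a good attempt, (7) and (10) show that $\Phi$ rises by at least $\Pi^{-10}$ between consecutive refreshes. This proves the second assertion.

The point $y$ is fixed before $i$ is drawn. The conditional expectation of $Y$ is therefore $\frac\eta r[kD(y)-(k-1)D(\tilde x)]$. Let $\tilde x_e$ be the point produced by epoch $e$, with $\tilde x_0=x^0$. Convexity and telescoping give
$$\mathbb E\sum Y\ge\eta\,\mathbb E\sum_{e=1}^{100k}\big[kD(\tilde x_e)-(k-1)D(\tilde x_{e-1})\big]\ge\beta\,\mathbb ED(x^1)-0.01\beta\Delta.$$
We always have $|\sum Y|\le(mn)^{O(1)}$. Lemmas 2.4 and 2.6 thus give
$$\mathbb E\sum Y\le1.02\,\mathbb E(\Phi_{\rm end}-\Phi_{\rm start})+1.$$
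Combining these bounds with (14) and $F^\star-\bar f\le\Delta$ yields
$$\mathbb E\big[f(x^1)-F^\star\big]\le0.07\Delta.$$
The quantity in brackets is nonnegative, so it is at most $\Delta/4$ with probability above $1/2$.

It remains to certify the level. Let $\check F$ be the maximum of the linearizations of $F$ obtained in Step 5. The center-of-gravity method makes the same run on $\check F$ as on $F$. Its guarantee, applied to $\check F$, gives $F^\star\le\min_{\mathcal X}\check F+\Delta/4$. By admissibility, $\check F\le\hat f$ on $\mathcal X$. The attempt therefore succeeds whenever $f(x^1)-F^\star\le\Delta/4$. ∎

**Theorem 2.8.** *There is an absolute constant $c_0$ with the following property. Under Assumption 1.1 and for $\varepsilon\ge n^{-1/4}$, any output $(x,\bar f)$ of Algorithm 2.1 satisfies*
$$\bar f\le f^\star\le f(x)\le\bar f+\varepsilon.$$
*With probability at least $0.99$, the algorithm stops within*
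$$\tilde O\big(m+m\,n^{1/3}\varepsilon^{-2/3}+n^{c_0}\big)$$
*calls.*

*Proof.* The first assertion follows from the check in Step 5 and $\hat f\le f$.

Condition 2.1 holds initially by Lemma 2.1 with $p=n$. A failed attempt preserves it. Consider a good successful attempt. Parts 1 and 2 of the condition hold for the new data by construction.

In (6), $s_0=(100k)^{-1}\sum_e(1-1/k)^e\le0.01$. The final $V$ is contained in the domain of every refresh. By Lemmas 2.1(b) and 2.2, the new pair satisfies
$$w(A^{-1}W)=O(\Lambda_0n\lambda^3)\le\Lambda n.$$
Moreover,
$$x^1+A\xi=s_0x^0+(1-s_0)\sum_\nu\omega_\nu\big(\hat\mu_\nu+S_\nu\xi/\Lambda_0\big).$$
By Lemma 2.1(c) and (E1), this point lies in $K(U(\Delta))$ except with negligible probability, where $\Delta$ is the old gap. This proves parts 3 and 4. Neither bound deteriorates from one attempt to the next.

There are $O(\lambda)$ halvings. By Lemmas 2.4 and 2.7, except with negligible probability, each takes at most $\lambda^2$ attempts and all attempts are good. We count the calls in one good attempt.

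*Probes and updates.* An epoch uses $O(m\lambda^2)$ calls for probing. By (E3),
$$\sum_id_i\le\lceil\lambda^2\rceil\big(U(2\Delta)+\Delta\big).$$
Since $\eta\le3n\lambda/\Delta$ and $\Delta\ge n^{-1/4}$, this gives $r\le m+(n\lambda)^{O(1)}$. There are $100k=\tilde O(1+n^{1/3}\varepsilon^{-2/3})$ epochs.

*Refreshes.* The set $V$ involves $O(\lambda)$ subsamples, one from each earlier success and the present one. A separation call therefore costs $O(\lambda)(2m/P+\lambda^2)$ component calls. By Lemma 2.7 there are at most $P$ separation calls, for a total of $O(\lambda m)+(n\lambda)^{O(1)}$.

*Level adjustment.* Step 5 uses one pass and $O(n\lambda)\le P$ evaluations of $F$, each costing as much as a separation call.

Adding these counts proves the theorem. ∎

## 3 A Matching Lower Bound

The bound below covers all randomized algorithms. They may query anywhere in $\mathbb R^n$, use unlimited computation, and return no level value.

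**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ be the unit ball, let $m\ge Cn$, and let $n^{-1/4}\le\varepsilon\le\sqrt{m/C}$. Suppose that an algorithm makes at most $T$ calls and returns an $\varepsilon$-optimal point with probability at least $2/3$, for every instance satisfying Assumption 1.1 and every valid oracle. Then*
$$T\ge\frac mC\Big(1+\frac{n^{1/3}\varepsilon^{-2/3}}{\lambda^{4/3}}\Big).$$

*Proof.* We use random instances, so the algorithm's random choices may be fixed.

**The term $m$.** Take $f_i(x)=s_ix_1$ with independent random signs, and suppose that $T\le m/100$. The sum of the signs read has expected absolute value at most $\sqrt m/10$. The remaining signs are independent of the output. By the central limit theorem, for large $C$, there is probability above $0.4$ that $|\sum s_i|>\varepsilon$ and $x_1\sum s_i\ge0$. The output then has error above $\varepsilon$. Hence $T>m/100$.

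**The construction.** Let $k$ be the largest even integer not exceeding $\frac1{30}(n/(\varepsilon^2\lambda^4))^{1/3}$. If $k=0$, the preceding bound suffices. Otherwise put
$$j=\lceil(33\lambda\varepsilon)^2k\rceil,\qquad \sigma=\lambda/\sqrt n,\qquad \delta=(jk^3)^{-1/2}.$$
Since $\varepsilon\ge n^{-1/4}$, these choices give
$$\sigma^2jk^2\le\tfrac1{16}.\tag{15}$$

Draw uniformly random orthonormal vectors $v_{l,s}$ for $l\le j$ and $s\le k$, and set $v_{l,k+1}=0$. Define $j$ chains of *links* and one *wall* by
$$g_{l,s}(x)=(v_{l,s}-v_{l,s+1})^\top x-\delta,\qquad H(x)=2\sigma\max_{y\in\mathcal Y}y^\top x-\delta,$$
where
$$\mathcal Y=\{y:\|y\|\le1,\ |v_{l,s}^\top y|\le\sigma\text{ for all }l,s\}.$$
Assign each link independently to a uniformly random component, and let
$$f_i(x)=\frac12\max\Big\{0,\ H(x),\ \max_{(l,s)\text{ assigned to }i}g_{l,s}(x)\Big\}-\frac1{2m\lambda}\sum_{l=1}^jv_{l,1}^\top x.$$
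These functions are convex and 1-Lipschitz. The oracle breaks ties in the displayed order, with links ordered lexicographically. For $H$ it uses the maximizer $y$ of least norm.

The point $x^\circ=\delta\sum_{l,s}(k+1-s)v_{l,s}$ lies in the unit ball, and all links vanish there. By (15), $H(x^\circ)\le\delta(\sigma^2jk(k+1)-1)\le0$. Thus
$$f^\star\le-\frac{jk\delta}{2\lambda}.\tag{16}$$

**An ideal run.** Suppose that $T<mk/32$. In the ideal run, initially only the vectors $v_{l,1}$ are *known*. When component $i$ is called, each of its links $(l,s)$ with $v_{l,s}$ known is *found*, and $v_{l,s+1}$ becomes known. This rule is repeated until it finds nothing more. The answer is then computed using only the found links, and using the set $\mathcal Y_0\supseteq\mathcal Y$ defined by the known vectors.

For a query or the output $x$, let $x_\perp$ be its projection orthogonal to the vectors then known. Given the ideal history, each unknown vector is uniform on a sphere in a subspace of dimension at least $n/2$. A union bound shows that, except with probability at most $2mn^2e^{-\lambda^2/4}$,
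$$|v^\top x_\perp|\le\sigma\|x_\perp\|\tag{17}$$
for each such $x$ and each vector $v$ unknown at that time.

Under (17), the ideal answers equal the true ones. Indeed, the least-norm maximizer of $y^\top x$ over $\mathcal Y_0$ lies in the span of the known vectors and $x_\perp$. By (17) it belongs to $\mathcal Y$, so it is also the least-norm maximizer over $\mathcal Y$.

Also, $x_\perp/\|x_\perp\|\in\mathcal Y$ when $x_\perp\ne0$, so $H(x)\ge2\sigma\|x_\perp\|-\delta$. An unfound link of the called component involves only unknown vectors. By (17), its value is at most $H(x)$, and it does not affect the answer.

**Progress along the chains.** Call a link *fast* if it is found fewer than $m/8$ calls after its first vector becomes known. Until a link is found, the ideal run agrees with the run in which that link can never be found. The latter run is independent of the link's assignment. Hence a link is fast with probability at most $1/8+1/m\le1/7$.

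Since $T<mk/32$, fewer than $k/4$ found links of a chain are not fast. To find its first $k/2$ links, the algorithm therefore needs more than $k/4$ of them to be fast. By Markov's inequality, this has probability at most $2/7$.

Applying Markov's inequality again, with probability at least $13/21$ there are at least $j/4$ chains whose vector $v_{l,k/2+1}$ is unknown at the end. Call these chains *unfinished*.

**The error.** Except with probability at most $m/\lfloor\lambda\rfloor!$, no component holds more than $\lambda$ links. In that case
$$f(x)\ge\frac1{2\lambda}\sum_{l=1}^j\Big[\sum_{s=1}^kg_{l,s}(x)_+-v_{l,1}^\top x\Big].$$
Telescoping all $k$ links shows that every bracket is at least $-k\delta$.

Now take $x$ to be the output. For an unfinished chain, telescoping only the first $k/2$ links and using (17) bounds its bracket below by $-k\delta/2-\sigma$. By (15), this is at least $-3k\delta/4$. Together with (16),
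$$f(x)-f^\star\ge\frac1{2\lambda}\cdot\frac j4\cdot\frac{k\delta}4=\frac{\sqrt{j/k}}{32\lambda}>\varepsilon.$$
For large $C$, this occurs with probability above $1/2$, a contradiction. Therefore $T\ge mk/32$. ∎

Theorems 2.8 and 3.1 prove (2) for $m\ge\max\{Cn,n^{c_0}\}$.

## 4 Application to Lagrangian Duals of Integer Programs

Consider a separable problem of the kind treated in [1, Section 3.2]:
$$\max\ \sum_{i=1}^mJ_i(y_i)\quad\text{s.t.}\quad\sum_{i=1}^mg_i(y_i)\ge0,\quad y_i\in\mathcal Y_i.$$
Here each $\mathcal Y_i$ is finite, $g_i(y_i)\in\mathbb R^n$, and $\|g_i(y_i)\|\le G$. The dual function is the sum of
$$f_i(x)=\max_{y_i\in\mathcal Y_i}\{J_i(y_i)+x^\top g_i(y_i)\},$$
minimized over $x\ge0$. In this setting the level value also supplies a solution of the convexified primal problem.

**Proposition 4.1.** *Suppose that an optimal multiplier has norm at most $R/2$, for a known $R$, and that $\varepsilon\ge GRn^{-1/4}$. With probability at least $0.99$,*
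$$\tilde O\big(m+m\,n^{1/3}(GR/\varepsilon)^{2/3}+n^{c_0}\big)$$
*exact subproblem solutions yield an $\varepsilon$-optimal multiplier and, for each subproblem, a convex combination of its solutions. These combinations have total objective at least $f^\star-\varepsilon$. They violate the coupling constraints by at most $2\varepsilon/R$ in Euclidean norm.*

*Proof.* Apply Theorem 2.8, after scaling, on $\mathcal X=\{x\ge0:\|x\|\le R\}$. Each final $\ell_i$ is a convex combination of linearizations. Thus $\sum\ell_i(x)=\bar J+x^\top\bar g$, where $\bar J$ and $\bar g$ are the corresponding combined objective and constraint values. Writing $\bar g_-$ for the negative part,
$$\bar J-R\|\bar g_-\|=\bar f\ge f^\star-\varepsilon.$$
Evaluating $\sum\ell_i\le f$ at the optimal multiplier gives $\bar J-\frac R2\|\bar g_-\|\le f^\star$. The two inequalities imply both claims. ∎

## 5 Conclusions

For sufficiently long sums and $n^{-1/4}\le\varepsilon\le n^{1/2}$, closing the gap between the objective and a certified level value takes $\tilde\Theta(n^{1/3}\varepsilon^{-2/3})$ passes. No randomized choice of components, stepsizes or level adjustments improves these exponents under Assumption 1.1. Producing the level value costs at most logarithmic factors more than finding the point.

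The results have several limitations. The exponent $c_0$ and the hidden factors are large, and we report no numerical experiments. The bounds match only when $m$ is at least a fixed power of $n$. A bounded search region must be known, and tolerances below $n^{-1/4}$ are not treated. The hard instances are not piecewise linear, so Theorem 3.1 leaves room for better bounds on integer programs with small subproblems.

Two directions seem most useful. The first is to reduce the additive polynomial, which comes from sampling the coarse sublevel set. The second is to test probing on its own within existing surrogate methods, by perturbing the multipliers occasionally and then solving most often the subproblems that react.
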